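\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\newcommand{\e}{\mathrm{e}}
\newcommand{\id}{\mathds{1}}
\newcommand{\E}{\mathds{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ePA}{\varepsilon_{\mathrm{PA}}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem*{defn*}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[A Short Proof of the Strong Converse for Privacy Amplification]{A Short Proof of the Strong Converse for\\ Quantum Privacy Amplification by Universal Hashing}
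\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the one-shot strong converse of Shen, Gao, and Cheng for privacy amplification against quantum side information, which bounds the trace distance averaged over a strongly $2$-universal hash function.
Our test adds up the Helstrom projections of the inputs in a hash bin, multiplies the sum by three, and truncates it at the identity.
A one-line operator inequality bounds the advantage of this test by an affine function of the collision indicators, which can then be averaged directly.
Neither the pretty-good measurement nor the operator Jensen inequality is needed.
The proof covers every $2$-universal hash function and the whole parameter range $\alpha\in(1/2,1)$, and it lowers the prefactor from $4$ to $4^{(1-\alpha)/\alpha}$.
The same test gives the strong converse for soft covering with pairwise independent codewords.
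\end{abstract}

\maketitle

\section{Introduction}

\emph{Privacy amplification} turns a partly secret random variable into a key that is almost uniform and almost independent of an adversary \cite{Ren05}.
For many copies of a source $X$ with quantum side information $E$, the largest possible key rate is the conditional entropy $H(X|E)_\rho$.
Below this rate the trace distance from an ideal key decays exponentially \cite{Dup21}.
Above it, Shen, Gao, and Cheng \cite{SGC22} showed that under random hashing the distance tends to one exponentially.
The purpose of this paper is to give a simpler proof of their one-shot theorem.

Let Alice hold $X$ and Eve hold $E$ in a classical-quantum (c-q) state $\rho_{XE}=\sum_{x\in\cX}p_X(x)\proj{x}\otimes\rho_E^x$. Alice applies a publicly known random function to $X$.

\begin{defn*}[$2$-universal hash functions]
A random function $h:\cX\to\cZ$ is \emph{$2$-universal} if
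\begin{equation}\label{eq:universal}
\Pr_h\{h(x)=h(x')\}\le \frac1{|\cZ|}\qquad\text{whenever } x\ne x'.
\end{equation}
It is \emph{strongly $2$-universal} if $(h(x),h(x'))$ is uniform on $\cZ\times\cZ$ whenever $x\neq x'$. This implies \eqref{eq:universal}.
\end{defn*}

The actual and the ideal outputs are
\[
\mathcal{R}^h(\rho_{XE}):=\sum_{x\in\cX}p_X(x)\proj{h(x)}\otimes\rho_E^x,
\qquad
\mathcal{U}(\rho_{XE}):=\frac{\id_Z}{|\cZ|}\otimes\rho_E,
\]
and security is measured by
\[
\varepsilon(h):=\frac12\left\|(\mathcal{R}^h-\mathcal{U})(\rho_{XE})\right\|_1,
\qquad
\ePA:=\E_h\,\varepsilon(h).
\]
The main theorem of \cite{SGC22} says that, for strongly $2$-universal $h$ and all $\alpha\in(1/2,1)$,
\begin{equation}\label{eq:SGC}
\ePA\ge 1-4\,\e^{-\frac{1-\alpha}{\alpha}\left(\log|\cZ|-H^\downarrow_{2-1/\alpha}(X|E)_\rho\right)},
\end{equation}
and that the best exponent is positive exactly when $\log|\cZ|>H(X|E)_\rho$. Here $H^\downarrow$ is the Petz--R\'enyi conditional entropy. We prove this for all $2$-universal $h$, with $4^{(1-\alpha)/\alpha}$ in place of $4$ (Theorem~\ref{theo:sc}).

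The idea is classical. Given a candidate key $z$, Eve should accept it if some input in the bin $h^{-1}(z)$ looks likely to her. Let $P_x$ be her test for ``$x$ looks likely'', and let $W=\sum_{x\in h^{-1}(z)}P_x$. For commuting projections, the union of these tests is $\min\{\id,W\}$. In general we use $T=\min\{\id,3W\}$, which satisfies the Bonferroni-type bounds
\begin{equation}\label{eq:idea}
P_x-\sum_{x'\in h^{-1}(z)\setminus\{x\}}P_{x'}\ \le\ T\ \le\ 3\sum_{x'\in h^{-1}(z)}P_{x'}
\qquad\text{for every } x\in h^{-1}(z).
\end{equation}
Both bounds are linear in the projections, so averaging over $h$ amounts to counting collisions.

After a comparison with earlier work, Section~\ref{sec:notation} fixes notation and Section~\ref{sec:sc} proves the theorem. Section~\ref{sec:covering} treats soft covering, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} reproduces the known three-step proof of the quantum Chernoff inequality, so that the argument is self-contained.

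\subsection{Comparison with earlier proofs}

The proof of \eqref{eq:SGC} in \cite{SGC22} uses the pretty-good measurement for the actual and ideal outputs, and splits its errors into one term for each input. It then applies three estimates:
\begin{enumerate}
\item[(i)] a comparison of the pretty-good measurement with the optimal test, proved there by the Barnum--Knill argument \cite{BK02};
\item[(ii)] the quantum Chernoff inequality \cite{ACM+07};
\item[(iii)] the operator Jensen inequality, applied conditionally on the value of $h(x)$.
\end{enumerate}
We keep (ii). The measurement and steps (i) and (iii) are replaced by \eqref{eq:idea}, whose proof is a scalar inequality followed by the monotonicity of the matrix inverse.

Later converses for random hashing have kept the pretty-good measurement. The second-order converse of \cite{SGC24} combines it with the joint convexity of the exponentiated collision divergence. The closest recent result is due to Regula and Cheng \cite[Eq.~(9)]{RC26}. They adapt the technique of \cite{SGC22} by way of a quadratic testing error and obtain, for all $2$-universal $h$,
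\[
1-\ePA\le 4\err(\rho_{XE}\|\sigma),\qquad \sigma:=\frac{\id_X\otimes\rho_E}{|\cZ|},
\]
where $\err(K\|L):=\min_{0\le T\le\id}\Tr[K(\id-T)+LT]$. The extension to $2$-universal hashing is therefore already known. In this notation our bound \eqref{eq:hockey} reads $1-\ePA\le\err(\rho_{XE}\|4\sigma)$. It implies theirs, since the factor $4$ now multiplies only one of the two errors.

The exponent in \eqref{eq:SGC} was shown to be exact for universal hashing in \cite{RC26,CGLQ26}. Bounds that hold for each fixed hash function, with different exponents, are given in \cite{SD22,RT26}. Remark~\ref{rem:fixed} shows that \eqref{eq:SGC} itself cannot be proved one function at a time.

Two ideas behind our test come from elsewhere. Building a measurement from a sum of individual tests, and paying linearly for the competing ones, is the method of Hayashi and Nagaoka \cite{HN03}. Lemma~\ref{lemm:union} plays the part of their operator inequality. Taking the ``OR'' of noncommuting projections through a function of their sum appears in the work of Harrow, Lin, and Montanaro \cite{HLM17}. We are not aware of an earlier statement of Lemma~\ref{lemm:union}, or of an earlier use of this test in privacy amplification.

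\section{Notation and Entropic Quantities}\label{sec:notation}

Alphabets are finite, logarithms are natural, and Hilbert spaces are finite-dimensional (but see Remark~\ref{rem:infinite}). Functions of one self-adjoint operator are defined by the spectral theorem. Thus $\min\{\id,3W\}$ is obtained from $W$ by replacing each eigenvalue $w$ with $\min\{1,3w\}$. We write $K_+$ for the positive part of a self-adjoint $K$ and $\{K>0\}$ for the projection onto its support, so that $K\{K>0\}=K_+$.

For $\beta\in(0,1)$, the Petz--R\'enyi and von Neumann conditional entropies are
\begin{align*}
H^\downarrow_\beta(X|E)_\rho&:=\frac1{1-\beta}\log\Tr\left[\rho_{XE}^{\beta}(\id_X\otimes\rho_E)^{1-\beta}\right],\\
H(X|E)_\rho&:=\Tr\left[\rho_{XE}\left(\log(\id_X\otimes\rho_E)-\log\rho_{XE}\right)\right].
\end{align*}

A \emph{test} is an operator $T$ with $0\le T\le\id$. Any two states and any test satisfy $\frac12\|\rho-\tau\|_1\ge\Tr[T(\rho-\tau)]$. Beyond this, we use two textbook facts about the operator order \cite[Chapter~V]{Bha97}: if $0\le K\le L$, then
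\begin{equation}\label{eq:monotone}
(\id+L)^{-1}\le(\id+K)^{-1}
\qquad\text{and}\qquad
K^s\le L^s\quad\text{for } s\in(0,1).
\end{equation}

\section{Strong Converse for Universal Hashing}\label{sec:sc}

The following statement contains \cite[Theorem~1]{SGC22}, because $4^{(1-\alpha)/\alpha}<4$ for $\alpha\in(1/2,1)$.

\begin{theo}[One-shot strong converse]\label{theo:sc}
For every c-q state $\rho_{XE}$, every $2$-universal hash function $h:\cX\to\cZ$, and every $\alpha\in(1/2,1)$,
\begin{align}
\frac12\E_h\left\|(\mathcal{R}^h-\mathcal{U})(\rho_{XE})\right\|_1
&\ge\Tr\left(\rho_{XE}-\frac{4}{|\cZ|}\,\id_X\otimes\rho_E\right)_+\label{eq:hockey}\\
&\ge1-4^{\frac{1-\alpha}{\alpha}}\,\e^{-\frac{1-\alpha}{\alpha}\left(\log|\cZ|-H^\downarrow_{2-1/\alpha}(X|E)_\rho\right)}.\label{eq:renyi}
\end{align}
The supremum of $\frac{1-\alpha}{\alpha}\big(\log|\cZ|-H^\downarrow_{2-1/\alpha}(X|E)_\rho\big)$ over $\alpha\in(1/2,1)$ is positive if and only if $\log|\cZ|>H(X|E)_\rho$.
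\end{theo}

Since $H^\downarrow_\beta$ is additive on tensor products, the theorem gives a bound at each blocklength.

\begin{coro}[Exponential strong converse]
Let $\rho_{XE}$ be a c-q state, let $h:\cX^n\to\cZ_n$ be $2$-universal, and put $R=\frac1n\log|\cZ_n|$. For every $\alpha\in(1/2,1)$,
\[
\frac12\E_h\left\|(\mathcal{R}^h-\mathcal{U})(\rho_{XE}^{\otimes n})\right\|_1
\ge1-4^{\frac{1-\alpha}{\alpha}}\,\e^{-n\frac{1-\alpha}{\alpha}\left(R-H^\downarrow_{2-1/\alpha}(X|E)_\rho\right)}.
\]
\end{coro}

The proof of the theorem uses two lemmas. The first is \eqref{eq:idea}.

\begin{lemm}[An operator Bonferroni inequality]\label{lemm:union}
Let $0\le P\le\id$ and $W\ge P$. Then the test $T:=\min\{\id,3W\}$ satisfies
\[
2P-W\le T\le 3W.
\]
\end{lemm}

\begin{proof}
The upper bound holds eigenvalue by eigenvalue. For $w\ge0$ we have $(1+w)^2\ge4w$, and hence $\min\{1,3w\}+w=\min\{1+w,4w\}\ge 4w/(1+w)$. Therefore
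\[
T+W\ \ge\ 4W(\id+W)^{-1}\ \ge\ 4P(\id+P)^{-1}\ \ge\ 2P.
\]
The middle step is \eqref{eq:monotone}, since $w/(1+w)=1-1/(1+w)$. The last step uses $0\le P\le\id$.
\end{proof}

The second lemma is due to Audenaert \textit{et al.} Its proof is recalled in Appendix~\ref{sec:proofs}.

\begin{lemm}[Quantum Chernoff inequality \cite{ACM+07}]\label{lemm:chernoff}
For $K,L\ge0$ and $s\in(0,1)$,
\[
\Tr(K-L)_+\ge\Tr K-\Tr\left[K^{1-s}L^s\right].
\]
\end{lemm}

\begin{proof}[Proof of Theorem~\ref{theo:sc}]
Set
\[
A_x:=p_X(x)\rho_E^x,\qquad B:=\frac{\rho_E}{|\cZ|}=\frac1{|\cZ|}\sum_xA_x,\qquad P_x:=\{A_x-4B>0\}.
\]
These operators do not depend on $h$. For each realization of $h$, let $W_z:=\sum_{x\in h^{-1}(z)}P_x$ and $T_z:=\min\{\id,3W_z\}$. We use the test $\sum_z\proj{z}\otimes T_z$. Since $W_{h(x)}\ge P_x$, Lemma~\ref{lemm:union} gives
\begin{align*}
\varepsilon(h)
&\ge\sum_x\Tr[A_xT_{h(x)}]-\sum_z\Tr[BT_z]\\
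&\ge\sum_x\Tr[A_xP_x]-\sum_{\substack{(x,x'):\,x\ne x'\\ h(x)=h(x')}}\Tr[A_xP_{x'}]-3\sum_x\Tr[BP_x].
\end{align*}
Each $\Tr[A_xP_{x'}]$ is nonnegative. By \eqref{eq:universal}, the middle sum therefore has expectation at most $\frac1{|\cZ|}\sum_{x,x'}\Tr[A_xP_{x'}]=\sum_{x'}\Tr[BP_{x'}]$. Hence, for every $s\in(0,1)$,
\[
\E_h\,\varepsilon(h)\ge\sum_x\Tr[(A_x-4B)P_x]=\sum_x\Tr(A_x-4B)_+
\ge1-\left(\frac4{|\cZ|}\right)^{s}\sum_x\Tr\left[A_x^{1-s}\rho_E^s\right],
\]
where the last step is Lemma~\ref{lemm:chernoff}. The final sum equals $\e^{sH^\downarrow_{1-s}(X|E)_\rho}$. Taking $s=\frac{1-\alpha}{\alpha}$, so that $1-s=2-1/\alpha$, proves \eqref{eq:hockey} and \eqref{eq:renyi}.

The sign of the exponent is standard, and we check it with the Nussbaum--Szko\l a distribution \cite{NS09}. Take spectral decompositions $\rho_{XE}=\sum_ia_i\proj{u_i}$ and $\id_X\otimes\rho_E=\sum_jb_j\proj{v_j}$. Draw $(i,j)$ with probability $a_i|\langle u_i|v_j\rangle|^2$ and put $\Lambda:=\log(b_j/a_i)$. This is almost surely finite because $\rho_{XE}\le\id_X\otimes\rho_E$. Then
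\[
H^\downarrow_{1-s}(X|E)_\rho=\tfrac1s\log\E\,\e^{s\Lambda}\ge\E\,\Lambda=H(X|E)_\rho,
\]
with equality in the limit $s\to0$. So $\log|\cZ|$ exceeds $H^\downarrow_{1-s}(X|E)_\rho$ for some $s\in(0,1)$ if and only if it exceeds $H(X|E)_\rho$.
\end{proof}

The following remarks are not needed for the proof.

\begin{remark}[Infinite dimensions]\label{rem:infinite}
The same proof applies when Eve's Hilbert space is separable. The traces in Appendix~\ref{sec:proofs} are finite by H\"older's inequality. The limit $s\to0$ is justified by $\E\,\e^{\Lambda}\le|\cX|$ and $\E\,\e^{-\Lambda}\le1$, the latter because $a_i\proj{u_i}\le\id_X\otimes\rho_E$.
\end{remark}

\begin{remark}[The average over $h$ is necessary]\label{rem:fixed}
No absolute constant in place of $4$ makes \eqref{eq:SGC} true for all fixed functions $h$ and all $\alpha\in(1/2,1)$. To see this, let $d\ge2$ and let $E$ have basis $|0\rangle,\dots,|d\rangle$. Give the input $0$ probability $1/2$ and state $|0\rangle$. For $1\le i\le d$, give each input $(i,\pm)$ probability $1/(4d)$ and state $\sqrt{1-1/d}\,|i\rangle\pm\sqrt{1/d}\,|0\rangle$. Take $\cZ=\{0,\dots,d^2-1\}$, $h(0)=0$, and $h(i,\pm)=i$.

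The actual and ideal outputs are both diagonal, and both put weight at least $1/(2d^2)$ on $|i\rangle_Z|0\rangle_E$ for $1\le i\le d$. Thus $1-\varepsilon(h)\ge1/(2d)$. On the other hand, the states $\rho_E^x$ are pure and $\sum_x\rho_E^x\le3\cdot\id$, so
\[
\lim_{s\to1}|\cZ|^{-s}\sum_x\Tr\left[A_x^{1-s}\rho_E^s\right]=\frac1{d^2}\sum_x\Tr[\rho_E^x\rho_E]\le\frac3{d^2}.
\]
The constant would have to be at least $d/6$ for every $d$.
\end{remark}

\section{Application: classical-quantum soft covering}\label{sec:covering}

In soft covering, one approximates $\rho_E$ by the average of $\rho_E^x$ over a random codebook. Cheng and Gao \cite{CG24} proved an exponential strong converse for this task in terms of
\[
I^\downarrow_\beta(X:E)_\rho:=\frac1{\beta-1}\log\sum_xp_X(x)\Tr\left[(\rho_E^x)^\beta\rho_E^{1-\beta}\right].
\]
Our test recovers their exponent.

\begin{prop}[Strong converse for soft covering]
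Let $\rho_{XE}$ be a c-q state, and let $x_1,\dots,x_M$ be pairwise independent, each with distribution $p_X$. For every $s\in(0,1)$,
\[
\frac12\E\left\|\frac1M\sum_{m=1}^M\rho_E^{x_m}-\rho_E\right\|_1\ge1-4^s\,\e^{-s\left(I^\downarrow_{1-s}(X:E)_\rho-\log M\right)}.
\]
\end{prop}

\begin{proof}
Let $P_x:=\{\rho_E^x-4M\rho_E>0\}$ and use the test $\min\{\id,3\sum_mP_{x_m}\}$. By Lemma~\ref{lemm:union} and pairwise independence, the left-hand side is at least
\[
\sum_xp_X(x)\Big(\Tr[\rho_E^xP_x]-(M-1)\Tr[\rho_EP_x]-3M\Tr[\rho_EP_x]\Big)\ge\sum_xp_X(x)\Tr(\rho_E^x-4M\rho_E)_+.
\]
Now apply Lemma~\ref{lemm:chernoff} to each term.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

For $2$-universal hashing, the exponential strong converse in trace distance follows from a union of binary tests and a count of collisions, as it does classically. Noncommutativity enters the union only through the factor $3$ in $\min\{\id,3W\}$. Together with one unit for the collisions, it accounts for the constant $4$ in \eqref{eq:hockey}. We have not determined the best constant in that bound.

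\appendix
\section{Proof of the Quantum Chernoff Inequality}\label{sec:proofs}

The following argument is due to N.~Ozawa; see \cite{JOPS12}.

\begin{proof}[Proof of Lemma~\ref{lemm:chernoff}]
The operator $N:=L+(K-L)_+$ satisfies $N\ge K$ and $N\ge L$. By \eqref{eq:monotone},
\begin{align*}
\Tr K-\Tr\left[K^{1-s}L^s\right]=\Tr\left[K^{1-s}(K^s-L^s)\right]
&\overset{(a)}{\le}\Tr\left[K^{1-s}(N^s-L^s)\right]\\
&\overset{(b)}{\le}\Tr\left[N^{1-s}(N^s-L^s)\right]\\
&\overset{(c)}{\le}\Tr N-\Tr L=\Tr(K-L)_+.
\end{align*}
Step (a) uses $K^s\le N^s$. Step (b) uses $K^{1-s}\le N^{1-s}$ and $N^s-L^s\ge0$. Step (c) uses $N^{1-s}\ge L^{1-s}$.
\end{proof}

\end{document}
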